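\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\diff}{\,\mathrm{d}}

\title{A Short Proof of the Smoothness of KALE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Arbel, Zhou and Gretton on generalized energy based models: the KALE loss is Lipschitz in the parameters of the base, has an explicit gradient almost everywhere, and is amenable to sub-gradient methods. The proof integrates Taylor's inequality for the exponential, evaluated at two normalized log-densities. The lower half of this inequality gives the Lipschitz bound. The upper half then gives the gradient and weak convexity. No integral is differentiated, and neither an envelope theorem nor a convergence theorem from optimization is invoked. The original statement speaks of convergence to local optima. We prove convergence to stationarity, which is the guarantee that the original proof cites, and show by example that the literal wording is false.
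\end{abstract}

\section{Introduction}

Generalized energy based models (GEBMs) were introduced by \citet{Arbel2021} to represent data lying near a low-dimensional set. A generator proposes samples, and an energy re-weights them. For a fixed generator, the energy is fitted by maximizing the lower bound of \citet{Donsker1975} on the Kullback--Leibler (KL) divergence. The maximal value, called the \emph{KL Approximate Lower-bound Estimate} (KALE), then serves as the loss of the generator.

This loss is a supremum of terms that each contain a log-partition function, so it is not obvious that gradient methods apply to it. The main theorem of \citet[Theorem 5]{Arbel2021} says that they do. Its proof rests on three lemmas. These bound weighted moments of the model, justify differentiation under the integral, and control the variation of the resulting gradient through a three-term decomposition and a path of densities. The gradient formula is then obtained from an envelope theorem of \citet{Milgrom2002}, and the claim on sub-gradient methods from \citet{Davis2018} and \citet{Thekumparampil2019}.

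In this work, we derive the theorem, under the same assumptions, from the inequality
\begin{equation}\label{eq:taylor}
0\;\le\; e^{t}-e^{s}-e^{s}(t-s)\;\le\;\tfrac12\max(e^{s},e^{t})\,(t-s)^2,\qquad s,t\in\R.
\end{equation}
We take $s$ and $t$ to be the log-densities of two \emph{normalized} models. Upon integration, $e^t$ and $e^s$ cancel, and the term $t-s$ leaves exactly the increment of the log-partition function that has to be controlled. This yields a quadratic lower bound on KALE at every parameter, from which each assertion of the theorem follows in a few lines. Apart from elementary calculus and integration, we use one outside fact: convex functions are differentiable almost everywhere.

One clause of the original statement needs care. It asserts that sub-gradient methods converge to \emph{local optima}. Read literally, this fails already for one-dimensional Gaussian models. The original proof establishes that the loss is Lipschitz and weakly convex, and then refers to results whose conclusion is approximate \emph{stationarity}. We prove both properties and that conclusion, with the same rate. We also prove that the cluster points of the iterates are almost surely stationary.

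Section~\ref{sec:model} recalls the model and Section~\ref{sec:learning} states the result. Earlier work is discussed in Section~\ref{sec:related}, and the counterexamples are given in Section~\ref{sec:examples}. Appendix~\ref{sec:proofs} contains the complete proof.

\section{Generalized Energy-Based Models}\label{sec:model}

The {\bf base} of a GEBM is the law $\mathbb{G}_\theta$ of $G_\theta(z)$, where $z$ is drawn from a probability distribution $\eta$ on $\mathcal{Z}\subset\R^q$ and $G_\theta$ maps $\mathcal{Z}$ to $\mathcal{X}\subset\R^d$. The parameter $\theta$ ranges over a convex set $\Theta\subset\R^r$ with non-empty interior.

The {\bf energy} is a function $E:\mathcal{X}\to\R$ from a class $\mathcal{E}$. It tilts $\eta$ into a distribution with density $p_\theta$ relative to $\eta$:
\begin{equation}\label{eq:model}
u_\theta:=E\circ G_\theta,\qquad A_\theta:=\log\int e^{-u_\theta}\diff\eta,\qquad p_\theta:=e^{-u_\theta-A_\theta}.
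\end{equation}
The dependence of these three objects on $E$ is left implicit.

The {\bf generalized likelihood} of a data distribution $\PP$, and the resulting {\bf KALE loss}, are
\begin{equation}\label{eq:kale}
\LL_\theta(E):=-\int E\diff\PP-A_\theta,\qquad \K(\theta):=\mathrm{KALE}(\PP\|\mathbb{G}_\theta)=\sup_{E\in\mathcal{E}}\LL_\theta(E).
\end{equation}
This agrees with the definition of \citet{Arbel2021} as a joint supremum over $E$ and a scalar $A$, since $\max_{A}\,(1-A-e^{A_\theta-A})=-A_\theta$. We write $E^\star$ for any maximizer in \eqref{eq:kale}.

\section{Learning the Base}\label{sec:learning}

We work under Assumptions (I)--(III) of \citet{Arbel2021}, restated in Appendix~\ref{sec:assumptions}. They ask that $\mathcal{E}$ be compactly parametrized, and that the energy, the generator and their gradients be Lipschitz with suitably integrable constants.

{\bf Smoothness of KALE.} The candidate for the gradient is
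\begin{equation}\label{eq:g}
g(\theta,E):=\int(\nabla_\theta u_\theta)\,p_\theta\diff\eta
= e^{-A_\theta}\int\nabla_xE(G_\theta(z))\,\nabla_\theta G_\theta(z)\,e^{-E(G_\theta(z))}\diff\eta(z).
\end{equation}
A vector $v$ is a \emph{sub-gradient} at $\theta$, written $v\in\partial\K(\theta)$, if $\K(y)\ge\K(\theta)+\langle v,y-\theta\rangle+o(\|y-\theta\|)$ as $y\to\theta$ in $\Theta$. The point $\theta$ is \emph{stationary} if $0\in\partial\K(\theta)$. The function $\K$ is \emph{$\rho$-weakly convex} if $\K+\frac\rho2\|\cdot\|^2$ is convex.

{\bf Sub-gradient methods.} Given $\theta_0\in\Theta$ and deterministic step-sizes $\gamma_t>0$, we consider
\begin{equation}\label{eq:method}
\theta_{t+1}=\Pi(\theta_t-\gamma_tv_t),\qquad \EE_t[v_t]\in\partial\K(\theta_t),\qquad \EE_t\|v_t\|^2\le\sigma^2,
\end{equation}
where $\EE_t$ conditions on the history up to $\theta_t$. The map $\Pi$ is the projection onto $\Theta$ when that set is closed, and may be omitted when the steps remain in $\Theta$. We measure progress by the gap $\Gamma$ between $\K$ and its Moreau envelope $\varphi$:
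\begin{equation}\label{eq:gap}
\varphi(\theta):=\inf_{y\in\Theta}\Big\{\K(y)+\frac\rho2\|y-\theta\|^2\Big\},\qquad \Gamma(\theta):=\K(\theta)-\varphi(\theta)\ge0.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions (I)--(III), a maximizer $E^\star$ exists for each $\theta$, and the following hold with the constants $C$ and $\rho$ of \eqref{eq:constants}.
\begin{enumerate}[label=(\alph*)]
\item $\K$ is $C$-Lipschitz and $\rho$-weakly convex. For each $\theta$ and each maximizer, $g(\theta,E^\star)$ is a sub-gradient of norm at most $C$. A point is stationary if and only if $\Gamma$ vanishes there.
\item $\K$ is differentiable at almost every $\theta\in\Theta$. At every interior point of differentiability, and for every maximizer, $\nabla\K(\theta)=g(\theta,E^\star)$.
\item The iterates \eqref{eq:method} satisfy, for all $T\geq1$,
\begin{equation}\label{eq:rate}
\sum_{t<T}\gamma_t\,\EE\,\Gamma(\theta_t)\le\frac{\varphi(\theta_0)-\EE\,\varphi(\theta_T)}{\rho}+\frac{\sigma^2}{2}\sum_{t<T}\gamma_t^2.
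\end{equation}
If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then either $\EE\,\K(\theta_t)\to-\infty$, or almost surely $\Gamma(\theta_t)\to0$ and every cluster point of $(\theta_t)$ in $\Theta$ is stationary.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proof_main}. By (a), the choice $v_t=g(\theta_t,E^\star)$ is admissible in \eqref{eq:method} with $\sigma=C$. The first alternative in (c) cannot occur when $\K$ is bounded below. This is the case whenever $0\in\mathcal{E}$, since then $\K\ge0$.

{\bf Convergence rate.} Suppose that $\K$ is bounded below and $\Theta$ is closed. Take $\gamma_t=T^{-1/2}$ and an independent index $\tau$, uniform on $\{0,\dots,T-1\}$. As $\varphi\ge\inf\K$, \eqref{eq:rate} gives $\EE\,\Gamma(\theta_\tau)=O(T^{-1/2})$. To compare with \citet{Davis2018}, let $\hat\theta$ minimize $y\mapsto\K(y)+\rho\|y-\theta\|^2$ over $\Theta$. Their measure of stationarity is the norm of $2\rho(\theta-\hat\theta)\in\partial\K(\hat\theta)$. Since $\K(\theta)-\K(\hat\theta)\ge\rho\|\theta-\hat\theta\|^2$, choosing $y=\hat\theta$ in \eqref{eq:gap} shows that this norm is at most $\sqrt{8\rho\,\Gamma(\theta)}$. We thus recover their rate $O(T^{-1/4})$.

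\section{Related work}\label{sec:related}

{\bf Adversarial losses.} The regularity of such losses in the generator was studied by \citet{Sanjabi2018} for regularized optimal transport and by \citet{Chu2020} in greater generality. \citet{Glaser2021} analyze a penalized kernel version of KALE, whose inner problem has a unique solution. No uniqueness is available here. Two of our steps are classical: a supremum of uniformly smooth functions is weakly convex \citep{Rockafellar1982}, and a function shares its gradient with a minorant that touches it \citep[Theorem 1]{Milgrom2002}.

{\bf Log-partition functions.} After integration, the middle term of \eqref{eq:taylor} is a KL divergence, and its non-negativity is the Gibbs--Bogoliubov inequality. \citet{Sprungk2020} bounds such divergences to prove stability of Bayesian posteriors. \citet{Dymetman2026} develops exponential families from a KL identity, while taking differentiability of the log-partition function as a separate analytic input. In our argument, differentiability comes from the upper bound on the same divergence.

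{\bf Weakly convex optimization.} The use of a Moreau envelope as a Lyapunov function is due to \citet{Davis2018}, and our proof of \eqref{eq:rate} is a variant of theirs. We take the envelope at the parameter $\rho$ itself and minimize over $y$ only at the end, so that no proximal point is needed. The gap $\Gamma$ expresses inexact stationarity of the kind used by \citet{Liao2025}. Almost sure convergence to stationarity is known for weakly convex problems \citep{Duchi2018,Li2022}. We obtain it by summing the upward increments of $\Gamma^2$, a device found for smooth objectives in \citet{Bottou1998}.

The closest work is the original proof \citep[Appendix C.2]{Arbel2021}, which is the only other proof of the theorem known to us. We keep two of its elementary observations and prove them again: the densities $p_\theta$ have a common envelope, and a maximizer exists by dominated convergence. The simplification lies in Lemma~\ref{lem:key} below, which replaces the differentiation of the likelihood and the estimates on its gradient, and in drawing every conclusion directly from the resulting bound \eqref{eq:support}.

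\section{Examples}\label{sec:examples}

{\bf Setting.} We show that part (c) cannot be strengthened to convergence to a local optimum. Let $\mathcal{X}=\mathcal{Z}=\Theta=\R$ and $\PP=\eta=\mathcal{N}(0,1)$. Take $G_\theta(z)=z+f(\theta)$, with $f'$ and $f''$ bounded, and $E_\psi(x)=\psi x$ for $\psi\in\Psi=[-2,2]$. Assumptions (I)--(III) hold, and $\LL_\theta(E_\psi)=\psi f(\theta)-\psi^2/2$. Hence $\K=f^2/2$ whenever $|f|\le2$.

{\bf The limit need not be a local optimum.} For $f(\theta)=1+\sin^3\theta$, we have $0<\K'(\theta)<6\theta$ on $(0,\pi/2)$. Run exact gradient descent from any point of this interval, with $\gamma_t\le1/6$ and $\sum_t\gamma_t=\infty$. The iterates decrease and stay positive. Their limit is a zero of $\K'$, and so equals $0$. But $\K$ is strictly increasing on $(-\pi/2,\pi/2)$, so $0$ is neither a local minimum nor a local maximum.

{\bf There need not be a limit.} For $f=1+\tanh$, the loss is bounded and $\K'>0$ everywhere, so it has no stationary point. If instead $\Psi=\{1\}$ and $f(\theta)=\theta$, then $\K(\theta)=\theta-\frac12$ and $\Gamma\equiv\frac1{2\rho}$. The first alternative in (c) therefore cannot be removed.

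\appendix

\section{Smoothness of KALE}\label{sec:proofs}

\subsection{Assumptions and constants}\label{sec:assumptions}

\begin{enumerate}[label=(\textbf{\Roman*})]
\item $\mathcal{E}=\{E_\psi:\psi\in\Psi\}$ with $\Psi$ compact.
\item The map $(\psi,x)\mapsto E_\psi(x)$ is continuous. Both $E_\psi$ and $\nabla_xE_\psi$ are $L_e$-Lipschitz in $x$.
\item The map $(\theta,z)\mapsto G_\theta(z)$ is continuous and $L_b$-Lipschitz in $z$. As functions of $\theta$, $G_\theta(z)$ is $a(z)$-Lipschitz and $\nabla_\theta G_\theta(z)$ is $b(z)$-Lipschitz. With $c:=L_eL_b$, the functions $e^{c\|z\|}$, $a(z)^2e^{2c\|z\|}$ and $b(z)e^{c\|z\|}$ are $\eta$-integrable.
\end{enumerate}
As in the original proof, $\PP$ has a finite first moment, and the Lipschitz constants bound the derivatives: $\|\nabla_xE\|\le L_e$ and $\|\nabla_\theta G_\theta(z)\|\le a(z)$. Define
\begin{equation}\label{eq:constants}
w(z):=\frac{e^{c\|z\|}}{\int e^{-c\|z'\|}\diff\eta(z')},\qquad
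C:=L_e\int a\,w\diff\eta,\qquad
\rho:=\int\big[(C+L_ea)^2+L_e(a^2+b)\big]w\diff\eta.
\end{equation}
Both constants are finite by (III). If this formula gives $\rho=0$, we take $\rho=1$ instead. Each $u_\theta$ is $c$-Lipschitz in $z$, so $A_\theta$ is finite as well.

\subsection{Proofs}\label{sec:proof_main}

We first deduce the theorem from Lemma~\ref{lem:key}, which is stated and proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta$ and $z_0\in\mathcal{Z}$, and set $x_0=G_\theta(z_0)$ and $M=\max_\psi|E_\psi(x_0)|$. Then $|E_\psi(x)|\le M+L_e\|x-x_0\|$ and $e^{-E_\psi(G_\theta(z))}\le e^{M+c\|z-z_0\|}$. By dominated convergence, $\psi\mapsto\LL_\theta(E_\psi)$ is continuous on the compact set $\Psi$, so a maximizer $E^\star$ exists. Since $\K(y)\ge\LL_y(E^\star)$ with equality at $y=\theta$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:support}
\K(y)\ge\K(\theta)+\langle v,y-\theta\rangle-\frac\rho2\|y-\theta\|^2\quad\text{for all }y\in\Theta,
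\end{equation}
with $v=g(\theta,E^\star)$ and $\|v\|\le C$.

{\bf Part (a).} By Lemma~\ref{lem:key}, $\K$ is a supremum of $C$-Lipschitz functions, and hence is $C$-Lipschitz. Inequality \eqref{eq:support} shows that $g(\theta,E^\star)$ is a sub-gradient. It also says that $\K+\frac\rho2\|\cdot\|^2$ has an affine minorant touching it at each $\theta$, so this function is convex.

In fact \eqref{eq:support} holds for every $v\in\partial\K(\theta)$. Indeed, $F:=\K+\frac\rho2\|\cdot-\,\theta\|^2$ is convex, so as $s\downarrow0$,
\[
F(y)-F(\theta)\ge s^{-1}\big[F(\theta+s(y-\theta))-F(\theta)\big]\ge\langle v,y-\theta\rangle+o(1).
\]
Thus $\theta$ is stationary exactly when \eqref{eq:support} holds with $v=0$, that is, when $\Gamma(\theta)=0$.

{\bf Part (b).} A finite convex function on an open convex subset of $\R^r$ is differentiable Lebesgue-almost everywhere \citep[Theorem 25.5]{Rockafellar1970}, and the boundary of the convex set $\Theta$ is null. So $\K$ is differentiable almost everywhere. The difference between the two sides of \eqref{eq:support} is minimal at $y=\theta$. At an interior point of differentiability its gradient must vanish, which gives $\nabla\K(\theta)=g(\theta,E^\star)$.

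{\bf Part (c).} Write $\Phi_y(\theta):=\K(y)+\frac\rho2\|y-\theta\|^2$, so that $\varphi=\inf_y\Phi_y$ and $\Gamma=\sup_y(\K-\Phi_y)_+$. The function $(\K-\Phi_y)_+$ is zero outside the ball $\|\theta-y\|\le2C/\rho$. Inside this ball, $\K$ is $C$-Lipschitz and $\Phi_y$ is $2C$-Lipschitz. Hence $\Gamma$ is $3C$-Lipschitz, and also $\Gamma\le\max_{s\ge0}(Cs-\frac\rho2s^2)=C^2/(2\rho)$. Since $\|\theta_{t+1}-\theta_t\|\le\gamma_t\|v_t\|$, all expectations below are finite.

Fix $y\in\Theta$. We expand the square in $\|\theta_{t+1}-y\|^2\le\|\theta_t-\gamma_tv_t-y\|^2$, and then apply \eqref{eq:support} to $\EE_t[v_t]$:
\begin{align*}
\EE_t\,\varphi(\theta_{t+1})\le\EE_t\,\Phi_y(\theta_{t+1})
&\le\Phi_y(\theta_t)+\rho\gamma_t\langle\EE_t[v_t],y-\theta_t\rangle+\tfrac12\rho\sigma^2\gamma_t^2\\
&\le\Phi_y(\theta_t)+\rho\gamma_t\big(\Phi_y(\theta_t)-\K(\theta_t)\big)+\tfrac12\rho\sigma^2\gamma_t^2.
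\end{align*}
Taking the infimum over $y$ in a countable dense subset of $\Theta$ yields
\[
\EE_t\,\varphi(\theta_{t+1})\le\varphi(\theta_t)-\rho\gamma_t\Gamma(\theta_t)+\tfrac12\rho\sigma^2\gamma_t^2,
\]
and summing the expectations proves \eqref{eq:rate}.

Now let $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, and write $\Gamma_t=\Gamma(\theta_t)$. Suppose that $\EE\,\K(\theta_T)$ does not tend to $-\infty$. As $\Gamma$ is bounded, $\EE\,\varphi(\theta_T)$ is bounded below along a subsequence, so \eqref{eq:rate} gives $\sum_t\gamma_t\EE\,\Gamma_t<\infty$. The Lipschitz bound on $\Gamma$ implies
\[
\Gamma_{t+1}^2-\Gamma_t^2\le R_t:=6C\gamma_t\Gamma_t\|v_t\|+9C^2\gamma_t^2\|v_t\|^2,\qquad
\EE R_t\le6C\sigma\gamma_t\EE\,\Gamma_t+9C^2\sigma^2\gamma_t^2.
\]
Almost surely, both $\sum_tR_t$ and $\sum_t\gamma_t\Gamma_t$ are therefore finite. The sequence $\Gamma_t^2+\sum_{s\ge t}R_s$ is then non-increasing and non-negative, so $\Gamma_t$ converges. Its limit is $0$ because $\sum_t\gamma_t=\infty$. By continuity, $\Gamma$ vanishes at every cluster point, and such a point is stationary by (a).
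\end{proof}

\begin{lemma}\label{lem:key}
Under Assumptions (II) and (III), for all $E\in\mathcal{E}$ and $\theta,y\in\Theta$, we have $\|g(\theta,E)\|\le C$ and
\[
|\LL_y(E)-\LL_\theta(E)|\le C\|y-\theta\|,\qquad
\big|\LL_y(E)-\LL_\theta(E)-\langle g(\theta,E),y-\theta\rangle\big|\le\frac\rho2\|y-\theta\|^2.
\]
\end{lemma}

\begin{proof}
Since $u_\theta$ is $c$-Lipschitz in $z$,
\[
\frac1{p_\theta(z)}=\int e^{u_\theta(z)-u_\theta(z')}\diff\eta(z')\ge\int e^{-c\|z\|-c\|z'\|}\diff\eta(z')=\frac1{w(z)}.
\]
Thus $p_\theta\le w$ for every $\theta$. By the chain rule, $\nabla_\theta u_\theta(z)$ has norm at most $L_ea(z)$ and is $L_e(a(z)^2+b(z))$-Lipschitz in $\theta$. Hence $\|g(\theta,E)\|\le C$. Moreover, with $h:=y-\theta$ and $\delta:=u_y-u_\theta$,
\begin{equation}\label{eq:delta}
|\delta|\le L_ea\|h\|,\qquad |\delta-\langle\nabla_\theta u_\theta,h\rangle|\le\tfrac12L_e(a^2+b)\|h\|^2.
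\end{equation}

Set $\Delta:=\LL_y(E)-\LL_\theta(E)=A_\theta-A_y$. We apply \eqref{eq:taylor}, which is Taylor's formula with Lagrange remainder, to $s=\log p_\theta$ and $t=\log p_y$. Here $t-s=\Delta-\delta$. Both densities integrate to one and are at most $w$, so integration against $\eta$ gives
\begin{equation}\label{eq:sandwich}
0\;\le\;\int\delta\,p_\theta\diff\eta-\Delta\;\le\;\frac12\int(\Delta-\delta)^2\,w\diff\eta.
\end{equation}
The left inequality and \eqref{eq:delta} give $\Delta\le C\|h\|$. Exchanging $\theta$ and $y$ gives $|\Delta|\le C\|h\|$, which is the first bound. It follows that $|\Delta-\delta|\le(C+L_ea)\|h\|$. Inserting this on the right of \eqref{eq:sandwich}, and using \eqref{eq:delta} once more, we obtain
\[
|\Delta-\langle g(\theta,E),h\rangle|
\le\Big|\Delta-\int\delta\,p_\theta\diff\eta\Big|+\int|\delta-\langle\nabla_\theta u_\theta,h\rangle|\,w\diff\eta
\le\frac\rho2\|h\|^2.\qedhere
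\]
\end{proof}

\end{document}
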